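# On Slater conditions for distribution sensitivity in chance constrained programming

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study chance constrained programs with a convex deterministic constraint set and random inequalities that are concave in the decision and affine in the random vector. Such programs need not be convex. For individual constraints and a (−1)-concave (e.g. log-concave) distribution, local optimal values satisfy a Lipschitz estimate in the distribution as soon as one decision fulfils each inequality strictly with probability above $p+(1-p)^2$, where $p$ is the prescribed level. The margin $(1-p)^2$ is best possible. For joint constraints, and for distributions comparable to a (−1)-concave one, the estimate is derived from a Slater condition involving a condition number. The perturbed distributions are arbitrary, and their distance may be measured by a discrepancy or by the Prokhorov metric.

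We are concerned with the chance constrained program

$$\min\{f(x):\ x\in X_o,\ \ \mu(\{z\in\mathbb R^s: h_i(x,z)\ge0,\ i\in I_j\})\ge p_j,\ \ j=1,\dots,d\}.\tag{1}$$

Throughout, $f:\mathbb R^m\to\mathbb R$ is locally Lipschitzian, $X_o\subseteq\mathbb R^m$ is closed and convex, $\mu$ is a Borel probability measure, the $I_j$ are nonempty finite sets and $p_j\in(0,1)$. Each $h_i$ is continuous on $X_o\times\mathbb R^s$, affine in $z$, and concave in $x$ for every $z\in\operatorname{supp}\mu$. This includes linear inequalities with random matrix and random right-hand side. The $j$-th constraint is called individual if $I_j$ is a singleton, and joint otherwise.

Römisch and Schultz [14, Theorem 7] proved a Lipschitz estimate for local optimal values of chance constrained programs in terms of a discrepancy distance. Their hypothesis is that the constraint set depends on the probability level in a pseudo-Lipschitzian way at all the minimizers considered. The later general theory keeps an assumption of this kind, namely metric regularity [5], [13]. Tian and Royset [17] obtain rates under metric subregularity, for a relaxation of the perturbed problem.

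As far as we know, such assumptions have been derived from a Slater condition only through convexity of the constraint set. Convexity holds for $r$-concave measures and inequalities that are jointly concave in $(x,z)$, cf. [16], [6]. It also holds in the model of van de Panne and Popp [11], whose stability is studied in [15], if $p\ge\frac12$ and the distribution is normal or symmetric and log-concave [8]. For particular families of distributions it holds at sufficiently high levels [9], [18]. With random coefficients and a skewed log-concave distribution, however, convexity can fail at any level (Example 3).

In this paper we show that convexity is not needed. Our main result (Theorem 7) gives the estimate of [14] for (1) under Slater conditions with a margin, with explicit constants and with a weaker distance on the right-hand side. For an individual constraint the only requirement concerns one probability at one point. For instance, at $p=0.95$ and for log-concave $\mu$, it suffices that some decision satisfies the inequality strictly with probability above $0.9525$, and no smaller number will do. Joint constraints need additional size conditions (Example 4). Unlike [14], we do not treat arbitrary multifunctions and measures: the structure of (1) and a concavity assumption on $\mu$, or on a comparable measure, are used throughout the proof of Theorem 7.

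We now fix the notation. Put $H_j:=\min_{i\in I_j}h_i$, and let $C(\nu)$ be the constraint set of (1) with a probability measure $\nu$ in place of $\mu$. For a bounded open set $V\subset\mathbb R^m$ let

$$\varphi_V(\nu):=\inf\{f(x):x\in C(\nu)\cap\operatorname{cl}V\},\qquad \psi_V(\nu):=\{x\in C(\nu)\cap\operatorname{cl}V:f(x)=\varphi_V(\nu)\}.$$

As in [7], [14], $\psi_V(\nu)$ is a complete local minimizing set (CLM set) if it is nonempty and contained in $V$. By $L_f$ we denote a Lipschitz constant of $f$ on $\operatorname{cl}V$. For $\delta\in\mathbb R$ we set

$$C^\delta:=\{x\in X_o:\ \mu(H_j(x,\cdot)\ge\delta)\ge p_j+\delta,\ j=1,\dots,d\}.$$

Perturbations are measured by $\rho(\mu,\nu)$, the infimum of all $\delta>0$ such that

$$\mu(H_j(x,\cdot)\ge\delta)-\delta\ \le\ \nu(H_j(x,\cdot)\ge0)\ \le\ \mu(H_j(x,\cdot)\ge-\delta)+\delta$$

for all $j$ and all $x\in X_o\cap\operatorname{cl}V$.

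A finite Borel measure $\lambda$ is (−1)-concave if

$$\lambda((1-\theta)A+\theta B)^{-1}\le(1-\theta)\lambda(A)^{-1}+\theta\lambda(B)^{-1}$$

for all $\theta\in(0,1)$ and all compact $A,B$ of positive measure. This property is preserved under affine maps. By Borell's theorem [3], it means that $\lambda$ is a point mass or has, on an affine subspace of some dimension $k\ge1$, a density $W^{-(k+1)}$ with $W$ convex and $(0,\infty]$-valued. All log-concave distributions are (−1)-concave, and so are Student distributions with at least one degree of freedom.

We begin with a version of the localization argument of Klatte [7] and Römisch and Schultz [14], adapted to $\rho$.

**Proposition 1:**

Let $\psi_V(\mu)$ be a CLM set. Assume that there are a neighbourhood $D$ of $\psi_V(\mu)$ and constants $K_o,\delta_o>0$ such that

$$\operatorname{dist}(x,C^\delta)\le K_o\delta\qquad\text{for all }\delta\in(0,\delta_o]\text{ and }x\in C^{-\delta}\cap D.\tag{2}$$

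Then

(i) $\psi_V$ is upper semicontinuous at $\mu$ with respect to $\rho$, and

(ii) whenever $\rho(\mu,\nu)$ is sufficiently small, $\psi_V(\nu)$ is a CLM set and $|\varphi_V(\mu)-\varphi_V(\nu)|\le L_fK_o\,\rho(\mu,\nu)$.

**Proof:**

By Fatou's lemma, $C(\nu)$ and $\{(x,\delta):x\in C^\delta\}$ are closed. For $\delta>\rho(\mu,\nu)$ we have

$$C^\delta\cap\operatorname{cl}V\subseteq C(\mu)\cap C(\nu),\qquad (C(\mu)\cup C(\nu))\cap\operatorname{cl}V\subseteq C^{-\delta}.\tag{3}$$

Choose $r>0$ such that the $2r$-neighbourhood of the compact set $\psi_V(\mu)$ lies in $V\cap D$. Let $\rho(\mu,\nu)<\delta<\min\{\delta_o,r/K_o\}$. By (2) and (3), each point of $\psi_V(\mu)$ is within $K_o\delta$ of a point of $C(\nu)\cap V$. Hence $\psi_V(\nu)\ne\emptyset$ and

$$\varphi_V(\nu)\le\varphi_V(\mu)+L_fK_o\delta .$$

Suppose that $\rho(\mu,\nu_k)\to0$ and $x_k\in\psi_V(\nu_k)$. By (3) and closedness, every cluster point of $(x_k)$ lies in $C(\mu)\cap\operatorname{cl}V$. By the last inequality it lies in $\psi_V(\mu)$. This proves (i).

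Consequently, for small $\rho(\mu,\nu)$ every $x\in\psi_V(\nu)$ is within $r$ of $\psi_V(\mu)$, and $\psi_V(\nu)$ is a CLM set. Applying (2) and (3) to such an $x$ gives $\varphi_V(\mu)\le\varphi_V(\nu)+L_fK_o\delta$. Now let $\delta\downarrow\rho(\mu,\nu)$. □

**Remark 2:**

Let $\alpha_{\mathcal B_o}(\mu,\nu):=\sup_{B\in\mathcal B_o}|\mu(B)-\nu(B)|$, where the class $\mathcal B_o$ contains all sets $\{H_j(x,\cdot)\ge0\}$. This is the distance used in [14]. Let $\pi$ be the Prokhorov metric, and let $\ell\ge1$ be a common Lipschitz constant of the functions $h_i(x,\cdot)$, $x\in X_o\cap\operatorname{cl}V$. Then

$$\rho(\mu,\nu)\le\min\{\alpha_{\mathcal B_o}(\mu,\nu),\ \ell\,\pi(\mu,\nu)\}.\tag{4}$$

The first bound is immediate. The second holds because the $\varepsilon$-neighbourhood of $\{H_j(x,\cdot)\ge y\}$ lies in $\{H_j(x,\cdot)\ge y-\ell\varepsilon\}$. Estimates in $\rho$ therefore cover weak convergence, even if $\mu$ has no density.

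The next two examples show what a Slater condition for (2) has to demand. In both, $X_o=[0,1]\subset V$ and $f(x)=x$. There is one chance constraint $P(x)\ge p$, with $P(0)=p$, so that $\varphi_V(\mu)=0$. We perturb $\mu$ to $\nu_t:=(1-t)\mu+t\omega$, where $\omega$ is the unit mass at a point $z^*$ that violates the constraint for all $x\in X_o$. Then $\alpha_{\mathcal B_o}(\mu,\nu_t)$ and $\pi(\mu,\nu_t)$ are at most $t$, while every $x\in C(\nu_t)$ satisfies $P(x)\ge p+pt$.

**Example 3:**

Let $p\in(0,1)$, $c:=1-2p$, and let $\eta\in[0,1)$ satisfy $p(1+\eta)^2<1$. Let $\mu$ be uniform on the triangle

$$\{z\in\mathbb R^2:\ z_2\ge|z_1|-1-\eta,\ \ z_2+cz_1\le1-\eta\},$$

and put $h(x,z):=(1-x)z_1+xz_2$, $z^*:=(-1,-1)$.

The parts of the triangle with $z_1\ge0$ and $z_1\le0$ have areas $1/(1-p)$ and $1/p$, so $P(0)=p$. The part with $z_2\le0$ has area at most $(1+\eta)^2$. Hence

$$\mu(h(1,\cdot)>0)\ge1-(1+\eta)^2p(1-p)>p,$$

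and for $\eta=0$ this probability equals $p+(1-p)^2$. For small $\tau:=x/(1-x)$, the areas of the two thin triangles between the lines $z_1=0$ and $z_1+\tau z_2=0$ give

$$P(x)=p+\frac{p(1-p)\tau}{2}\left(\frac{(1-\eta)^2}{1-c\tau}-\frac{(1+\eta)^2}{1+\tau}\right).$$

If $\eta=0$, then $P(x)=p+O(x^2)$. Thus $\varphi_V(\nu_t)\ge\text{const}\cdot\sqrt t$, and there is no Lipschitz estimate.

If $\eta>0$, then $P(x)<p$ for small $x>0$, and $\varphi_V(\nu_t)$ stays away from $0$ as $t\downarrow0$. In this case we also see that $\{x\in\mathbb R^3:\mu(x_1z_1+x_2z_2+x_3\ge0)\ge p\}$ is not convex, since it meets a segment in a disconnected set.

For joint constraints, no margin depending on $p$ alone is sufficient.

**Example 4:**

Let $p\in(0,1)$, $q:=1-p$, $\kappa\ge12/p$ and $e:=3q/(p\kappa)$, so that $e\le q/4$. Let $\mu$ be uniform on $[0,1]^2$, let $z^*:=(2,0)$, and consider the joint constraint with

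$$h_1(x,z):=p+2qx-z_1,\qquad h_2(x,z):=\frac qe\left(\frac{(1-x)z_2}{\kappa}+x(z_2-e)\right).$$

Then

$$P(x)=\min\{1,p+2qx\}\left(1-\frac{\kappa ex}{1-x+\kappa x}\right).$$

We have $P(0)=p$ and $P'(0)=2q-p\kappa e=-q<0$, so $\varphi_V(\nu_t)$ again stays away from $0$. On the other hand, at $x=1$ both inequalities hold strictly with probability $1-e$, which tends to $1$ as $\kappa\to\infty$.

To verify (2) we move $x$ towards a Slater point, as Robinson [12] does for convex inequalities. Along the way each hyperplane $\{h_i(x,\cdot)=0\}$ turns, so probability is lost as well as gained. The following planar lemma controls the loss. Its proof uses the convex body that Ball [1] associated with a log-concave density and Bobkov [2] with a convex measure. Differentiating the mass cut off by a turning line is classical in the theory of floating bodies, cf. [10].

**Lemma 5:**

Let $\lambda$ be a (−1)-concave probability measure on $\mathbb R^2$, with coordinates $(u,v)$. Put $b:=\lambda(v\le0)$ and let $\tau\ge0$.

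(a) If $p\in(0,1)$, $\lambda(u\ge0)\ge p$ and $b<p(1-p)$, then $\lambda(u+\tau v\ge0)\ge p$.

(b) If $\kappa>0$ and $w:=\lambda(0<v\le\kappa u)>0$, then $\lambda(u\ge0,\ u+\tau v<0)\le\tau\kappa b\,(1+b/w)$.

By homogeneity, (b) holds for finite (−1)-concave measures as well.

**Proof:**

Call $\lambda$ regular if it has a density $W^{-3}$, where $W$ is finite and convex and $W(y)\ge c_o(1+|y|)$ for some $c_o>0$. Translations and the shears $(u,v)\mapsto(u+\tau v,v)$ preserve regularity. In Steps 1–3 we assume that $\lambda$ is regular.

*Step 1.* For $y\ne0$ put

$$g(y):=\int_0^\infty rW(ry)^{-3}dr=\int_0^\infty\big(tW(y/t)\big)^{-3}dt,\qquad N(y):=g(y)^{-1/2},$$

and let $N(0):=0$. Then $N$ is continuous, positively homogeneous, and positive off the origin.

The function $(y,t)\mapsto tW(y/t)$ is convex for $t>0$. By the Borell–Brascamp–Lieb inequality [3], [4], if $\Phi(y,t)$ is positive and jointly convex, with $t$ ranging over an interval, then $(\int\Phi(y,t)^{-3}dt)^{-1/2}$ is convex in $y$. So $N$ is convex on segments avoiding the origin, and by continuity it is sublinear on $\mathbb R^2$.

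For an interval $J$, the cone $\{r(t,1):r>0,\ t\in J\}$ has measure $\int_JN(t,1)^{-2}dt$. The same holds with $(t,-1)$ or $(1,t)$ in place of $(t,1)$. Therefore $S(\tau):=\lambda(u+\tau v\ge0)$ is continuously differentiable, with

$$S'(\tau)=N(-\tau,1)^{-2}-N(\tau,-1)^{-2}.$$

*Step 2.* We show that

$$S'(\tau)\le0\quad\Longrightarrow\quad b\ge S(\tau)(1-S(\tau)).\tag{5}$$

After a shear we may assume $\tau=0$, so that $n:=N(0,-1)\le N(0,1)$. Put $a_\pm:=N(\pm1,0)$. Let $c$ be a subgradient of $N(\cdot,1)$ at $0$, and put $c_\pm:=\pm c$. Sublinearity gives $c_\pm\le a_\pm$ and, for $t\ge0$,

$$N(\pm t,-1)\le n+a_\pm t,\qquad N(\pm t,1)\ge\max\{n+c_\pm t,\ a_\pm t-n\}.$$

By the first inequality,

$$\beta_\pm:=\lambda(\pm u>0,\ v<0)-\frac1{na_\pm}\ge0 .$$

For $-a<c\le a$ one has

$$\int_0^\infty\max\{n+ct,\ at-n\}^{-2}dt=\frac4{n(a+c)}-\frac1{na}.$$

(For $c<a$ split the integral at $t=2n/(a-c)$; for $c=a$ the formula is immediate.) Hence $S_\pm:=\lambda(\pm u>0)$ satisfies

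$$S_\pm\le\frac4{n(a_\pm+c_\pm)}+\beta_\pm\qquad\text{whenever }a_\pm+c_\pm>0.\tag{6}$$

Put $\theta_\pm:=(a_\pm+c_\pm)/(a_++a_-)$, so that $\theta_++\theta_-=1=S_++S_-$. We claim that

$$S_+S_-\le\frac4{n(a_++a_-)}+\beta_++\beta_- .$$

If $\theta_+\ge1$, this follows from $S_+S_-\le S_+$ and (6). The case $\theta_-\ge1$ is symmetric. Otherwise $\theta_\pm\in(0,1)$. Then the Cauchy–Schwarz inequality gives $S_+S_-\le\theta_+^2S_++\theta_-^2S_-$, and the claim again follows from (6).

Since $4/(a_++a_-)\le1/a_++1/a_-$, the right-hand side of the claim is at most $b$. This proves (5).

Now suppose that $S(0)\ge p>S(\tau)$. At the last point of $[0,\tau]$ where $S=p$ we have $S'\le0$. Then (5) gives $b\ge p(1-p)$, contrary to the assumption. This proves (a).

*Step 3.* Put $n:=N(0,-1)$ and $a:=N(1,0)$. As in Step 2, $b\ge1/(na)$. We claim that $a/n\le\kappa(1+b/w)$. This is clear if $a\le\kappa n$. Otherwise $N(1,t)\ge a-nt>0$ on $[0,\kappa]$, so that

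$$w\le\int_0^\kappa\frac{dt}{(a-nt)^2}=\frac{\kappa}{a(a-\kappa n)}\le\frac{\kappa nb}{a-\kappa n},$$

which is the claim. It follows that

$$N(0,-1)^{-2}=\frac1{na}\cdot\frac an\le\kappa b(1+b/w).$$

A shear with parameter $t\ge0$ preserves $b$ and does not decrease $w$. So the same bound holds for $N(t,-1)^{-2}$, and integration over $t\in[0,\tau]$ yields (b).

*Step 4.* Every (−1)-concave probability measure $\lambda$ on $\mathbb R^2$ is a weak limit of regular ones. For a point mass this is clear.

Suppose that $\lambda$ has a density $W^{-3}$. We may take $W$ lower semicontinuous. Its sublevel sets are convex and of finite area, and the high ones have interior points. So they are bounded, and $W$ grows at least linearly. Its minimum is positive, since $W(y_o)=0$ would imply $W(y)\le\text{const}\cdot|y-y_o|$ on a triangle with vertex $y_o$, contradicting integrability. Thus $W(y)\ge c_o(1+|y|)$ for some $c_o>0$. For $k\ge c_o$ the functions

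$$W_k(y):=\inf_{y'}\{W(y')+k|y-y'|\}$$

are finite and convex, obey the same lower bound, and increase to $W$. By dominated convergence, the normalized densities $W_k^{-3}$ converge to $W^{-3}$ in $L^1$.

Finally, suppose that $\lambda$ has a density $W(y_1)^{-2}$ on a line, which is $\{y_2=0\}$ in suitable coordinates. Then $\lambda$ is the weak limit of the probability densities $k(W(y_1)+k|y_2|)^{-3}$, which fall under the previous case.

Let now $\lambda_k\to\lambda$ weakly, with $\lambda_k$ regular. We use the portmanteau theorem.

For (a), let $\eta\in(0,p)$ be so small that $b<(p-\eta)(1-p+\eta)$. For large $k$ we have $\lambda_k(u+\eta>0)\ge p-\eta$ and $\lambda_k(v\le0)<(p-\eta)(1-p+\eta)$. The regular case gives $\lambda_k(u+\eta+\tau v\ge0)\ge p-\eta$. This inequality passes to $\lambda$, and we let $\eta\downarrow0$.

For (b), let $\eta>0$. We have $\limsup\lambda_k(v\le0)\le b$ and $\liminf\lambda_k(0<v<\kappa(u+\eta))\ge w$. The regular case gives

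$$\lambda(u+\eta>0,\ u+\eta+\tau v<0)\le\tau\kappa b(1+b/w).$$

The set on the left contains $\{u\ge0,\ u+\tau v<-\eta\}$, and we let $\eta\downarrow0$. □

The gain in probability is estimated directly from the definition of (−1)-concavity.

**Lemma 6:**

Let $\lambda\le\mu\le\Lambda\lambda$ for a (−1)-concave measure $\lambda$ and some $\Lambda\ge1$. Let $H:\mathbb R^s\to\mathbb R$ be concave, $p\in(0,1)$ and $0<\delta<\min\{p,M\}$. If $\mu(H\ge-\delta)\ge p-\delta$ and $\mu(H\ge-M)\ge(1+p)/2$, then

$$\mu(H\ge-y)\ge p-\delta+\frac{(y-\delta)(p-\delta)(1-p)}{2\Lambda^2M}\qquad(\delta\le y\le M).$$

**Proof:**

Put $G(y):=\mu(H\ge-y)$, $\Gamma(y):=\lambda(H\ge-y)$ and $\theta:=(y-\delta)/(M-\delta)$. The function $1/\Gamma$ is convex on $[\delta,M]$, and $\Gamma(M)\le1$. Therefore

$$G(y)-G(\delta)\ge\Gamma(y)-\Gamma(\delta)\ge\theta\,\frac{\Gamma(\delta)}{\Gamma(M)}\big(\Gamma(M)-\Gamma(\delta)\big)\ge\frac\theta{\Lambda^2}\,G(\delta)\big(G(M)-G(\delta)\big).$$

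So $G(y)\ge\chi(G(\delta))$, where $\chi(t):=t+\theta\Lambda^{-2}t\max\{\frac{1+p}2-t,0\}$. Since $\chi$ is nondecreasing on $[0,1]$, we obtain $G(y)\ge\chi(p-\delta)$. It remains to use $\theta\ge(y-\delta)/M$. □

**Theorem 7:**

Let $\psi_V(\mu)$ be a CLM set for (1). Assume that there is a point $\hat x\in X_o$ such that each $j\in\{1,\dots,d\}$ satisfies one of the following two conditions.

**(A)** $I_j=\{i\}$, the measure $\mu$ is (−1)-concave, and

$$\mu(h_i(\hat x,\cdot)>0)>p_j+(1-p_j)^2 .$$

**(B)** $\lambda\le\mu\le\Lambda\lambda$ for a (−1)-concave measure $\lambda$ and some $\Lambda\ge1$. Moreover, there are positive numbers $\gamma$, $M$, $\kappa_i$ $(i\in I_j)$ and a neighbourhood $D$ of $\psi_V(\mu)$ such that, with $\varepsilon_i:=\mu(h_i(\hat x,\cdot)\le\gamma)$,

$$\mu(H_j(x,\cdot)\ge-M)\ge\frac{1+p_j}2,\qquad \mu\big(h_i(\hat x,\cdot)\le\kappa_ih_i(x,\cdot)\big)\ge2\varepsilon_i\tag{7}$$

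for all $x\in D\cap X_o$ and $i\in I_j$, and

$$\sum_{i\in I_j}\kappa_i\varepsilon_i<\frac{\gamma\,p_j(1-p_j)}{4\Lambda^4M}.\tag{8}$$

Then $\psi_V$ is upper semicontinuous at $\mu$ with respect to $\rho$. There are $L,\delta_1>0$ such that, for every probability measure $\nu$ with $\rho(\mu,\nu)<\delta_1$, the set $\psi_V(\nu)$ is a CLM set and

$$|\varphi_V(\mu)-\varphi_V(\nu)|\le L\,\rho(\mu,\nu)\le L\min\{\alpha_{\mathcal B_o}(\mu,\nu),\ \ell\,\pi(\mu,\nu)\}.$$

One may take $L=L_fR\max_jK_j$, where $R:=\max_{x\in\operatorname{cl}V}|x-\hat x|$ and $K_j$ is given by (10) in case (A) and by (11) in case (B).

**Proof:**

For $x\in X_o$ and $\tau>0$ put $x_\tau:=(x+\tau\hat x)/(1+\tau)\in X_o$. Fix $j$ and omit this index. In each of the two cases we shall specify $D$ and positive numbers $\gamma,M,\sigma,K$ such that

$$x\in C^{-\delta}\cap D,\quad 0<\delta<\sigma,\quad K\delta\le\tau\le\min\{1,M/\gamma\}\quad\Longrightarrow\quad\mu(H(x_\tau,\cdot)\ge\delta)\ge p+\delta.\tag{9}$$

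Write $u_i:=h_i(x,\cdot)$ and $v_i:=h_i(\hat x,\cdot)$. By concavity, $h_i(x_\tau,\cdot)\ge(u_i+\tau v_i)/(1+\tau)$ on $\operatorname{supp}\mu$. Since $\tau\le1$, it suffices to prove that the event

$$E:=\{u_i+\tau v_i\ge2\delta\ \text{ for all }i\in I\}$$

has probability at least $p+\delta$.

*Case (A).* We omit the index $i$ as well. The hypothesis says that $\mu(v\le0)<p(1-p)$, so $\mu(v\le\gamma)<p(1-p)$ for some $\gamma>0$. Let $D:=\operatorname{cl}V$. The coefficients of $h(x,\cdot)$ are bounded for $x\in D\cap X_o$. Hence there is $M>0$ with $\mu(h(x,\cdot)\ge-M)\ge(1+p)/2$ for all these $x$. Put

$$\sigma:=p(1-p)-\mu(v\le\gamma),\qquad K:=\frac1\gamma\left(3+\frac{8M}{p(1-p)}\right).\tag{10}$$

Let $x,\delta,\tau$ be as in (9), and set $y:=\delta+8M\delta/(p(1-p))$. Then $y=K\gamma\delta-2\delta\le\tau\gamma-2\delta\le M$. In particular $\delta<M$ and $\delta\le p/2$. Lemma 6 with $\lambda=\mu$ and $\Lambda=1$ gives

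$$\mu(u+y\ge0)\ge p+\delta .$$

Since $\delta<\sigma$, we have $p+\delta<1$ and

$$\mu(v-\gamma\le0)<p(1-p)-\delta\le(p+\delta)(1-p-\delta).$$

The distribution of $(u+y,v-\gamma)$ is an affine image of $\mu$. Lemma 5(a), applied to it at the level $p+\delta$, gives $\mu(u+\tau v\ge\tau\gamma-y)\ge p+\delta$. As $\tau\gamma-y\ge2\delta$, we obtain $\mu(E)\ge p+\delta$.

*Case (B).* Put

$$\sigma:=\frac{\gamma p(1-p)}{2\Lambda^2M}-2\Lambda^2\sum_{i\in I}\kappa_i\varepsilon_i,\qquad K:=\frac{3+1/M}{\sigma}.\tag{11}$$

By (8), $\sigma>0$. Let $x,\delta,\tau$ be as in (9), and set $y:=\tau\gamma-2\delta$. From $\sigma\le\gamma p(1-p)/(2M)\le\gamma/(8M)$ we get $8\delta\le\tau\gamma\le M$ and $3\delta\le\tau\sigma<p$. So $\delta\le y\le M$ and $\delta<\min\{p,M\}$.

With $u_i':=u_i+y$ and $v_i':=v_i-\gamma$ we have $u_i'+\tau v_i'=u_i+\tau v_i-2\delta$. Therefore

$$\mu(E)\ge\mu(H(x,\cdot)\ge-y)-\sum_{i\in I}\mu(u_i'\ge0,\ u_i'+\tau v_i'<0).\tag{12}$$

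If $\varepsilon_i=0$, the $i$-th summand vanishes. Otherwise we apply Lemma 5(b) to the image of $\lambda$ under $(u_i',v_i')$. Here $b\le\varepsilon_i$ and, by (7),

$$w=\lambda(0<v_i'\le\kappa_iu_i')\ge\Lambda^{-1}\mu(\gamma<v_i\le\kappa_iu_i)\ge\varepsilon_i/\Lambda .$$

So the $i$-th summand is at most $\Lambda\tau\kappa_i\varepsilon_i(1+\Lambda)\le2\Lambda^2\tau\kappa_i\varepsilon_i$. Estimating the first term in (12) by Lemma 6, we arrive at

$$\begin{aligned}\mu(E)&\ge p-\delta+\frac{(\tau\gamma-3\delta)(p-\delta)(1-p)}{2\Lambda^2M}-2\Lambda^2\tau\sum_{i\in I}\kappa_i\varepsilon_i\\&\ge p-\delta+\tau\sigma-\frac{\tau\gamma\delta}{2M}-\frac{3\delta}{8M}\ \ge\ p+\delta .\end{aligned}$$

The last step uses $\tau\gamma\le M$ and $\tau\sigma\ge(3+1/M)\delta$. This completes the proof of (9).

Finally, let $D^*$ be the intersection of $V$ with the sets $D$ belonging to $j=1,\dots,d$, and take $\tau:=\delta\max_jK_j$. For all sufficiently small $\delta>0$ and all $x\in C^{-\delta}\cap D^*$, (9) shows that $x_\tau\in C^\delta$. Moreover $|x_\tau-x|\le R\tau$. Thus (2) holds with $K_o=R\max_jK_j$, and the assertions follow from Proposition 1 and (4). □

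**Remark 8:**

(i) Condition (A) is sharp for every $p\in(0,1)$, already for uniform distributions on triangles. By Example 3, the Lipschitz estimate fails if equality is admitted. Even continuity fails if $p+(1-p)^2$ is replaced by any smaller number.

(ii) The constants in (B) do not depend explicitly on $m$, $s$ or the number of inequalities, and no derivatives occur. A number $M$ as in (7) exists whenever $D$ is bounded. For $\kappa_i$ one can take a ratio of quartiles. Indeed, suppose that $\varepsilon_i\le\frac14$, that $h_i(x,\cdot)\ge c_i>0$ with probability at least $\frac34$ for each $x\in D\cap X_o$, and that $h_i(\hat x,\cdot)\le c_i'$ with probability at least $\frac34$. Then $\kappa_i=c_i'/c_i$ is admissible. In (8), $\kappa_iM/\gamma$ plays the role of a condition number. The measure $\mu$ itself need not be concave in any sense. For example, the comparison with $\lambda$ holds for every density that is bounded above and away from zero on a convex body and vanishes outside it.

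(iii) For $\Lambda=1$ and $p\ge\frac12$, condition (8) is sharp up to an absolute factor. In Example 4 take $\hat x=1$, $\lambda=\mu$, $\gamma=M=q$, $\kappa_1=\kappa_2=\kappa$ and $D=(-1,1/\kappa)$. Then $\varepsilon_1=0$ and $\varepsilon_2=2e\le\frac12$. For $x\in D\cap X_o$ and $z\in[0,1]^2$ we have $H(x,z)\ge-q$ and $h_2(1,z)\le\kappa h_2(x,z)$, so (7) holds. The two sides of (8) are $6q/p$ and $pq/4$. Hence, however large $\kappa$ is, the right-hand side cannot be enlarged by a factor exceeding $24/p^2$.

We close with the model of van de Panne and Popp [11], where the estimate is global and entirely explicit. Let $X_o$ be compact and convex, let $V\supset X_o$, and let

$$C(\nu)=\{x\in X_o:\ \nu(\{z\in\mathbb R^m:z^Tx\ge\beta\})\ge p\}.$$

In (4) we may take for $\mathcal B_o$ the class of closed half-spaces together with $\emptyset$ and $\mathbb R^m$, and $\ell=\max\{1,\max_{x\in X_o}|x|\}$.

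**Corollary 9:**

Let $\mu$ be (−1)-concave, and let $\hat x\in X_o$ and $\gamma>0$ satisfy

$$\sigma:=p(1-p)-\mu(z^T\hat x\le\beta+\gamma)>0 .$$

Choose $M>0$ with $\mu(z^Tx\ge\beta-M)\ge(1+p)/2$ for all $x\in X_o$. Define $K$ by (10), and put $R:=\max_{x\in X_o}|x-\hat x|$.

Then $C(\mu)$ is star-shaped with respect to $\hat x$. For every probability measure $\nu$ with $\rho(\mu,\nu)<\min\{\sigma,\,1/K,\,M/(\gamma K)\}$, the set $C(\nu)$ is nonempty, and the Hausdorff distance and the optimal values satisfy

$$d_H(C(\mu),C(\nu))\le RK\rho(\mu,\nu),\qquad|\varphi_V(\mu)-\varphi_V(\nu)|\le L_fRK\rho(\mu,\nu).$$

**Proof:**

Since $1-p(1-p)\ge p$, the point $\hat x$ belongs to $C(\mu)$. Star-shapedness follows from Lemma 5(a), applied to the distribution of $(z^Tx-\beta,\ z^T\hat x-\beta)$ for $x\in C(\mu)$.

Let $\rho(\mu,\nu)<\delta<\min\{\sigma,1/K,M/(\gamma K)\}$ and $\tau:=K\delta$. By (3), every $x\in C(\mu)\cup C(\nu)$ lies in $C^{-\delta}$. By (9) and (3), $x_\tau\in C^\delta\subseteq C(\mu)\cap C(\nu)$, and $|x_\tau-x|\le RK\delta$. Letting $\delta\downarrow\rho(\mu,\nu)$ gives the first estimate, which implies the second. □
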